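\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Learning the Sherrington--Kirkpatrick Model\\ by Watching a Few of Its Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of a spin glass can be learned by watching a small part of it. Existing guarantees for the Sherrington--Kirkpatrick (SK) model, due to Gaitonde and Mossel [STOC'24] at high temperature and to Chandrasekaran and Klivans [STOC'25] at low temperature, use independent samples of all $n$ spins. We show that almost none of the spins need to be seen.
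\begin{enumerate}
\item At every fixed temperature and for every $c>0$, the paths of $n^c$ spins along one stationary run of Glauber dynamics suffice to recover all $\binom n2$ couplings in polynomial time, up to the names and sign conventions of the unseen spins. This includes the couplings between two spins that are both never observed. The learner does not see update attempts, and the chain need not mix.
\item With $m$ visible spins, our algorithm reaches accuracy $\varepsilon$ in time $(n/\varepsilon)^{O(\log n/\log m)}$. Polylogarithmically many spins therefore suffice in quasi-polynomial time.
\item The guarantee covers a class of Gaussian models containing both SK and its bipartite version. For the bipartite version we prove a matching information-theoretic lower bound of $n^{\Omega(\log n/\log m)}$.
\end{enumerate}
The proof constructs low-degree statistics of the visible paths that respond to the flips of a single hidden spin, and finds them by solving generalized eigenvalue problems.
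\end{abstract}

\section{Introduction}

This paper is about recovering an Ising model when nearly all of its spins are hidden. A symmetric matrix $A\in\mathbb R^{n\times n}$ with zero diagonal and a vector $\bm h\in\mathbb R^n$ define the Ising measure
\[
\mu_{A,\bm h}(x)\propto\exp\Big(\tfrac12x^TAx+\bm h^Tx\Big),\qquad x\in\{-1,1\}^n.
\]
When the rows of $A$ and the fields are bounded in $\ell_1$ (bounded width), $A$ can be learned efficiently from independent samples \cite{KM17,WSD19}; see \cite{Bre15} for the earlier bounded-degree result.

Gaitonde and Mossel \cite{GM24} took this theory beyond each of its two hypotheses. They learned bounded-width models from a trajectory of a local Markov chain, extending work of Bresler, Gamarnik, and Shah \cite{BGS18}. They also learned the Sherrington--Kirkpatrick model \cite{SK75} from independent samples at inverse temperature $\beta<1$. In that model the couplings are independent $\mathcal N(0,\beta^2/n)$ variables, so the width is of order $\sqrt n$. Chandrasekaran and Klivans \cite{CK25} then reached every fixed $\beta$, and indeed $\beta\le\sqrt{\log n}$. The question behind these works is which data suffice to learn a given model.

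In all of them, the data record every spin. A recording from a large physical or neural system usually covers a tiny fraction of its units. With independent samples, hidden spins make learning intractable in general \cite{BMV08,BKM19}, and the positive results use structure such as ferromagnetism, bounded width, or a tree-like graph \cite{AV13,BKM19,GKK20}. A spin glass has none of these. Physicists have studied dense kinetic Ising models with hidden units for over a decade, by mean-field approximations and simulation \cite{DR13,BO14,BHTR15,HJP19}. We know of no provable algorithm in such a setting.

\begin{question}\label{q:main}
Can a dense spin glass be learned efficiently from the motion of a small fraction of its spins?
\end{question}

There is a good reason to expect a negative answer. Suppose that $m\ll n$ spins are visible. The rest of the system acts on them only through $m$ local fields, each a sum of about $n$ terms of size $n^{-1/2}$. Mean-field theory replaces these sums by Gaussian noise and a memory term, and retains no individual hidden spin. Tracking the hidden configuration is also out of the question at high temperature: it makes about $n$ random moves per unit time, while the visible spins make about $m$. Finally, almost all the parameters join one hidden spin to another.

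\subsection{Our Results}

We answer Question~\ref{q:main} positively. The hidden spins can be renamed, and the sign convention of each can be reversed, without changing the data. Recovery is always meant up to these symmetries.

\begin{thm}[Theorem~\ref{thm:main} and Remark~\ref{rem:many}, informal]
Fix $\beta>0$ and $c\in(0,1]$. With high probability over the SK couplings, the following holds. Given the paths of $n^c$ spins along one stationary Glauber trajectory of length $n^{O(1/c)}$, an algorithm running in time $n^{O(1/c)}$ recovers every coupling to any prescribed inverse-polynomial accuracy. With no external field, it learns the joint law of all $n$ spins in total variation.
\end{thm}

The learner sees only the values of the visible spins, on a time grid of spacing $n^{-2}$. In particular it is not told about updates that leave a spin unchanged, which are part of the data in \cite{BGS18,GM24}. The exponent of the running time does not depend on $\beta$. It is large, and we have not tried to reduce it.

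The formal result allows much smaller visible sets. It also allows any variances up to $\beta^2/n$ among the hidden spins and among the visible spins. In this generality, its dependence on the number of visible spins is optimal.

\begin{thm}[Theorems~\ref{thm:main} and \ref{thm:lower}, informal]
If $m\ge\log^8(n/\varepsilon)$ spins are visible, with $m\le n^{1/20}$, then trajectory length and running time $(n/\varepsilon)^{O(\log n/\log m)}$ suffice for accuracy $\varepsilon$. For the bipartite SK model with the side of size $m$ visible, every estimator with accuracy $1/n$ needs a trajectory of length $n^{\Omega(\log n/\log m)}$.
\end{thm}

We do not prove the lower bound for the fully connected model. Both models are learned through one statement about a fixed matrix $A$ (Theorem~\ref{thm:general}). Following the approach of \cite{GM24}, its hypotheses concern only typical configurations of the Gibbs measure.

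\subsection{Other Related Work}

Daskalakis, Kandiros, and Yao \cite{DKY25} improve the sample complexity of learning the fully observed SK model at high temperature. Gaitonde, Moitra, and Mossel show that trajectories avoid the noisy parity barrier for higher-order fields \cite{GMM25a}. They also learn fully observed bounded-degree Ising models from flips alone \cite{GMM25b}. From the latter paper we take the use of short flip sequences, and the observation that a double flip measures the product of two opposite rates, which determines a local field only up to sign.

Learning through a small probe has been studied for quantum Hamiltonians. Burgarth and Maruyama \cite{BM09} give a graph-theoretic condition for identifiability. Chen, Cotler, and Huang \cite{CCH25} learn generic translation-invariant lattice Hamiltonians from one site. Liu et al.\ \cite{Liu26} learn a chain from one measured qubit, using active control of the dynamics. Our learner is passive and the interaction graph is complete. Estimating time derivatives by finite differences, as we do in Section~\ref{sec:statistics}, is standard in that literature; see \cite{CCH25}.

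Two further ideas are borrowed. Reweighting a measure by a squared polynomial to isolate one component is a rounding technique of Barak, Kelner, and Steurer \cite{BKS15}. The change of measure in Lemma~\ref{lem:cavity} is a version, for several rows, of the argument in \cite{CK25}.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:overview} outlines the proof and Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:statistics} describes what can be estimated from the visible paths. Section~\ref{sec:general} gives the algorithm and analyzes it under general conditions, which Section~\ref{sec:sk} verifies for spin glasses. Section~\ref{sec:lower} proves the lower bound.

\section{Technical Overview}\label{sec:overview}

\noindent\textbf{Flips as Measurements.} Let $u_v$ be the local field of a visible spin $v$. The rate at which $v$ flips and immediately flips back is proportional to $S_v=\sech^2u_v$. A double flip restores the configuration, so such measurements can be chained. A constant number of them occur within time $1/\mathsf{poly}(n)$ with inverse-polynomial probability. We can therefore estimate the average, over the jumps of the hidden system, of constant-degree polynomials in the $S_v$ and their increments. One final single flip of $v$ also supplies a factor $\tanh u_v$. We never locate any particular hidden jump in the data.

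\medskip
\noindent\textbf{Detectors.} When a hidden spin $j$ flips, the visible fields move by $\pm2(A_{vj})_v$. Up to scale, this vector is the \emph{signature} of $j$. Distinct signatures are nearly orthogonal. The increment of $S_v$ is the change of $u_v$ times a factor that depends on the configuration and has the sign of $-u_v$. This sign is unknown, but in equilibrium it is correlated with the observed spin. After multiplying by $x_v$, the increments therefore correlate with the signature of the spin that flipped, and have correlation $m^{-\Omega(1)}$ with all the others. Taking a power of order $\log n/\log m$ gives a polynomial that responds to one hidden spin only.

\medskip
\noindent\textbf{Finding the Detectors.} The signatures are unknown. Because of the configuration-dependent factors, the moments of the increments need not form low-rank tensors, and at low temperature we cannot control how these factors vary along a trajectory. We use an exact identity instead. For each $z$ there is an observable residual $R_z$ that vanishes on every jump that changes $u_v$ by $z$. The numbers $\pm A_{vj}$ are distinct, so $z$ names a hidden spin and a direction. We search for a polynomial $p$ for which $p^2R_z^2$ has a very small average compared with $p^2$. This is an eigenvalue problem. A detector is a good solution. Conversely, once a second root of $R_z$ is excluded, every good solution concentrates on the flips of one spin and reveals its signature.

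\medskip
\noindent\textbf{Couplings Between Hidden Spins.} Chained detectors select a prescribed sequence of hidden flips. We flip $i$ back and forth, flip $j$, and flip $i$ back and forth again. This measures the residual $R_z$ of the hidden spin $i$ across a flip of $j$, and that residual vanishes at $z=2A_{ij}$. Each detector contributes an unknown positive factor. We choose the exponents so that all the sequences being compared carry the same total factor.

\medskip
\noindent\textbf{Why Temperature Plays No Role.} All averages are taken under the empirical law of the trajectory, which may be far from the Gibbs measure. We use only that this law is carried by typical configurations and gives some mass to their neighbors. Typicality concerns one configuration at a time, and follows from an elementary cavity bound at every temperature.

\section{Preliminaries and Notation}\label{sec:prelims}

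We write $x^i$ for $x$ with spin $i$ flipped, $\one$ for the constant function, and $\nu(f)$ for the mean of $f$ under $\nu$. A function also denotes the operator of multiplication by it. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

\subsection{Ising Models and Dynamics}

Write $\mu=\mu_{A,\bm h}$ and
\[
u_i(x)=\sum_jA_{ij}x_j+h_i,\qquad \tau_i=\tanh u_i,\qquad S_i=1-\tau_i^2,\qquad c_i(x)=\frac{1-x_i\tau_i(x)}2.
\]
In the Glauber dynamics $X(t)$, each spin has a rate-one Poisson clock and is resampled from its conditional law when the clock rings. The generator is
\[
L=\sum_i(F_i-c_i),\qquad F_if(x)=c_i(x)f(x^i).
\]
The trajectory is \emph{stationary} if $X(0)\sim\mu$. A fixed set $V\subseteq[n]$ of $m$ spins is visible, and $H=[n]\setminus V$ is hidden. We measure error by
\[
\dist(\widehat A,A)=\min_\Pi\|\widehat A-\Pi A\Pi^T\|_\infty,
\]
where $\Pi$ ranges over signed permutation matrices that act as the identity on $V$.

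\begin{defn}
Fix $\beta>0$ and $\bar h\ge0$. In a \textbf{Gaussian model}, the entries of $A$ above the diagonal are independent centered Gaussians, of variance $\beta^2/n$ between $V$ and $H$ and of variance at most $\beta^2/n$ elsewhere. The field is deterministic, with $\|\bm h\|_\infty\le\bar h$. In the \textbf{SK model} all the variances equal $\beta^2/n$. In the \textbf{bipartite model} the variances inside $V$ and inside $H$ are zero, and $\bm h=0$.
\end{defn}

\subsection{Parameters}

The learner knows $n$, $\beta$, and a target $\varepsilon\in(0,1)$. We set
\[
N=n/\varepsilon,\qquad \Lambda=\log N,\qquad \alpha=\frac{\log n}{\sqrt n},\qquad \rho=m^{-1/8},
\]
and assume through Section~\ref{sec:sk} that
\begin{equation}\label{eq:range}
\Lambda^8\le m\le n^{1/20}.
\end{equation}
Let $k$ be the least even integer that is at least $640\Lambda/\log m$. For every constant $C>0$,
\begin{equation}\label{eq:k}
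\rho^k\le N^{-80},\qquad C^k=N^{o(1)},\qquad N\le n^k=N^{O(\log n/\log m)}=e^{o(\Lambda^2)}.
\end{equation}
We always take $n$ sufficiently large, and asymptotics are uniform over \eqref{eq:range}. Constants may depend on $\beta$, $\bar h$, and the constants $\gamma_0,\gamma_1$ of Section~\ref{sec:general}. Constants in exponents of $n$ and $N$, in degrees, and in the costs defined below are absolute.

\subsection{A Residual for Field Increments}

\begin{fact}\label{fact:residual}
Let $u,u',z\in\mathbb R$, and put $\delta=u'-u$, $S=\sech^2u$, $S'=\sech^2u'$, $\tau'=\tanh u'$. Then
\[
R_z(S,\tau')\triangleq1-\tau'^2-S(\cosh z-\tau'\sinh z)^2=SS'\sinh(z-\delta)\sinh(2u+\delta-z).
\]
If $|z|,|\delta|\le1$, then $|R_z|\le15|z-\delta|$.
\end{fact}
\begin{proof}
We have $\cosh z-\tau'\sinh z=\cosh(u'-z)/\cosh u'$, so $R_z=SS'(\cosh^2u-\cosh^2(u'-z))$. Now use $\cosh^2a-\cosh^2b=\sinh(a-b)\sinh(a+b)$. The bound holds because $R_\delta=0$ and $|\partial_zR_z|\le2e^2$ on $[-1,1]$.
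\end{proof}

\section{Statistics of the Visible Paths}\label{sec:statistics}

Let $Z_v$ be multiplication by $x_v$. A \emph{word} is a product of the operators $L$ and $Z_v$, $v\in V$. For a trajectory of integer length $T$, define the random probability measure
\begin{equation}\label{eq:nu}
\nu=\frac1T\sum_{t=0}^{T-1}e^{L/n}(X(t),\cdot).
\end{equation}
The learner knows neither $\nu$ nor $L$, but can evaluate words.

\begin{lem}\label{lem:words}
Let $1\le\ell\le\sqrt n/20$ and $T=n^{14\ell}$. For any Ising model and initial state, one can compute in time $n^{O(\ell)}$ estimates of $\nu(W\one)$ for all words $W$ of length at most $\ell$, using the visible spins at times in $n^{-2}\mathbb Z\cap[0,T]$. With probability at least $1-\exp(-n^\ell)$, all the errors are at most $n^{-2\ell}$.
\end{lem}
\begin{proof}
Let $W(b)$ be obtained from $W$ by replacing each $L$ with $(e^{bL}-I)/b$. The function $\Phi(b)=\nu(W(b)\one)$ is entire, and $\Phi(0)=\nu(W\one)$. As an operator on bounded functions, $L$ has norm at most $2n$. Hence $|\Phi(b)|\le(15n)^\ell\le n^{2\ell}$ for complex $|b|\le1/n$.

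Take $d=10\ell$. Cauchy's estimate gives $|\Phi^{(d)}|\le d!(2n)^dn^{2\ell}$ on $[0,1/(2n)]$. The $d$th finite difference with step $n^{-2}$ therefore satisfies
\begin{equation}\label{eq:extrapolate}
\Big|\Phi(0)-\sum_{i=1}^d(-1)^{i+1}\binom di\Phi(in^{-2})\Big|\le(2d/n)^dn^{2\ell}\le n^{-3\ell}.
\end{equation}

For $b=in^{-2}$, expand $W(b)$ into at most $2^\ell$ products $U$ of the operators $e^{bL}$ and $Z_v$. The coefficients have size at most $n^{2\ell}$. By the Markov property, $(e^{L/n}U\one)(X(t))$ is the conditional mean, given the whole process up to time $t$, of a product $Y_t$ of visible spins at grid times in $[t,t+1]$. Thus $T^{-1}\sum_tY_t-\nu(U\one)$ is an average of martingale differences bounded by $2$. By Azuma's inequality, its size exceeds $n^{-6\ell}$ with probability at most $2\exp(-n^{2\ell}/8)$. Take a union bound over the $n^{O(\ell)}$ products and substitute the empirical averages into \eqref{eq:extrapolate}. The added error is at most $2^{d+\ell}n^{-4\ell}\le n^{-3\ell}$.
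\end{proof}

An operator has \emph{cost} at most $r$ if it is a known linear combination of words of length at most $r$, with coefficients of total size at most $n^r$. The cost of a product is at most the sum of the costs. Since $Z_v$ anticommutes with $F_v$ and commutes with the other terms of $L$, we have
\begin{equation}\label{eq:basic}
F_v=\tfrac12(L-Z_vLZ_v),\qquad S_v=4F_v^2,\qquad \tau_v=Z_v(I-2F_v)\one\qquad(v\in V).
\end{equation}
The first two are identities of operators, and show that $F_v$ and $S_v$ have cost $O(1)$. The third is only an identity of functions.

A \emph{hidden jump} is a pair $(x,x')$ with $x'=x^j$ and $j\in H$. Its \emph{type} is $(j,s)$, where $s=x'_j$. Put $\Delta_v(x,x')=S_v(x)-S_v(x')$. A \emph{jump polynomial} is a polynomial in the $3m$ variables $x_v,S_v(x),\Delta_v(x,x')$ in which every monomial contains some $\Delta_v$. Each jump polynomial $P$ defines an operator
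\[
J_Pf(x)=\sum_{j\in H}c_j(x)P(x,x^j)f(x^j).
\]
Let $\kappa$ be the measure on hidden jumps given by $\kappa(x,x^j)=\nu(x)c_j(x)$. Its total mass is at most $n$.

\begin{lem}\label{lem:jump}
Let $P$ be a jump polynomial of degree at most $r$, with coefficients of total size at most $n^r$. Then $J_P$ has cost $O(r)$. For $v\in V$ and $0\le e\le4$, the integral $\int P\,\tau_v(x')^e\,d\kappa$ equals $\nu(W\one)$ for an operator $W$ of cost $O(r)$.
\end{lem}
\begin{proof}
Let $L_H=L-\sum_{v\in V}F_v$. Expand $P$ as a combination of terms $f(x)f'(x')$, where $f,f'$ are monomials in the $x_v$ and $S_v$. Replace each term by the operator $fL_Hf'$. The resulting matrix has entries $L_H(x,x')P(x,x')$. Its diagonal vanishes because $P(x,x)=0$, so it equals $J_P$. For the integral, use $\tau_v(x')^2=1-S_v(x)+\Delta_v$ to reduce to $e\le1$. The integral is then $\nu(J_P\one)$ or $\nu(J_PZ_v(I-2F_v)\one)$.
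\end{proof}

\section{Learning from Typical Configurations}\label{sec:general}

In this section $A$ and $\bm h$ are fixed. Equip $\mathbb R^V$ with the inner product $\langle y,y'\rangle=\frac1m\sum_vy_vy'_v$ and the corresponding norm $\|\cdot\|$. The \emph{signature} of $j\in H$ is $\theta_j=(\sqrt n/\beta)(A_{vj})_{v\in V}$.

\begin{assumption}\label{ass:couplings}
The couplings satisfy the following.
\begin{itemize}
\item[(A1)] $\|A\|_\infty\le\alpha$.
\item[(A2)] For each $v\in V$, the $2|H|$ numbers $\pm A_{vj}$, $j\in H$, are pairwise at least $n^{-4}$ apart.
\item[(A3)] $|\langle\theta_j,\theta_l\rangle-1_{j=l}|\le\rho$ for all $j,l\in H$.
\end{itemize}
\end{assumption}

For $v\in V$ define
\[
g_v=x_v\tau_vS_v,\qquad w_v=\tau_v^2S_v=S_v(1-S_v),\qquad \bar w=\frac1m\sum_{v\in V}w_v.
\]
We call $v$ \emph{responsive} at $x$ if $w_v(x)\ge m^{-8}$.

\begin{defn}
Fix $\gamma_0>0$. A configuration $x$ is \textbf{typical} if:
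\begin{itemize}
\item[(T1)] $|u_i(x)|\le\Lambda$ for all $i\in[n]$;
\item[(T2)] $\bar w(x)\ge\gamma_0$, and all but at most $\sqrt m$ visible spins are responsive at $x$;
\item[(T3)] $\big|\frac1m\sum_vg_v(x)\theta_{j,v}\theta_{l,v}-1_{j=l}\,\bar w(x)\big|\le\rho$ for all $j,l\in H$.
\end{itemize}
Let $\cT_r$ be the set of $x$ whose Hamming ball of radius $r$ contains only typical configurations.
\end{defn}

\begin{thm}\label{thm:general}
Fix $\beta,\gamma_0,\gamma_1>0$. Suppose that \eqref{eq:range} and Assumption~\ref{ass:couplings} hold, and that $\mu(\cT_0^c)\le e^{-\gamma_1\Lambda^2}$. There is an algorithm that reads the visible spins along a stationary trajectory of length $n^{O(k)}$, runs in time $n^{O(k)}$, and outputs $\widehat A$ with $\dist(\widehat A,A)\le N^{-13}$, with probability at least $1-e^{-\gamma_1\Lambda^2/2}$.
\end{thm}

We apply Lemma~\ref{lem:words} with $\ell=C_0k$, for a large absolute integer $C_0$. A quantity is \emph{negligible} if its size is at most $n^{-\ell+O(k)}$, with an implied constant that does not depend on $C_0$. Every operator used below has cost $O(k)$ in the same sense, so its value is known up to a negligible error. By \eqref{eq:k}, we may choose $C_0$ so that all negligible quantities below are smaller than $N^{-100}$. Numerical computations are also done to negligible error, which needs $O(\ell\log n)$ bits of precision.

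At a typical configuration, (T1) gives
\begin{equation}\label{eq:rates}
S_i\ge N^{-2},\qquad c_i\ge N^{-2}/2\qquad(i\in[n]).
\end{equation}

\begin{lem}\label{lem:good}
With probability at least $1-e^{-\gamma_1\Lambda^2/2}$, the estimates of Lemma~\ref{lem:words} are accurate, $X(0),\dots,X(T-1)$ all lie in $\cT_5$, and $\nu(\cT_5^c)\le n^{-\ell}$. On this event, for any configurations $y_t$ within Hamming distance $3$ of $X(t)$ and any $f\ge0$,
\begin{equation}\label{eq:spread}
\nu(f)\ge\frac{N^{-10}}T\sum_{t=0}^{T-1}f(y_t).
\end{equation}
\end{lem}
\begin{proof}
A point $x\in\cT_r\setminus\cT_{r+1}$ has a neighbor $y\notin\cT_r$, and $\mu(x)\le N^2\mu(y)$ by (T1). Hence $\mu(\cT_5^c)\le(1+nN^2)^5e^{-\gamma_1\Lambda^2}$. By stationarity, each $X(t)$ has law $\mu$ and $\mathbb E\nu=\mu$. Since $T$ and $n^\ell$ are $e^{o(\Lambda^2)}$, a union bound and Markov's inequality prove the first claim.

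Suppose $y_t$ differs from $X(t)$ in $d\le3$ places. In time $1/n$, those $d$ clocks ring once each and no other clock rings with probability $e^{-1}n^{-d}$. By \eqref{eq:rates}, each ring causes a flip with probability at least $N^{-2}/2$. Thus $e^{L/n}(X(t),y_t)\ge N^{-10}$, which gives \eqref{eq:spread}.
\end{proof}

For the rest of the section we work on this event. The remaining argument is deterministic.

\subsection{Detectors}

For $\theta\in\mathbb R^V$, define the jump polynomials
\[
B_\theta=\frac{\sqrt n}{4\beta m}\sum_{v\in V}\theta_vx_v\Delta_v,\qquad D_\theta=\tfrac12B_\theta\big(B_\theta+\bar w(x)\big).
\]
The degree of $D_\theta$ is at most $4$. If $\|\theta\|\le2$, its coefficients have total size at most $n^2$.

\begin{lem}\label{lem:detector}
Suppose $\|\theta-s\theta_j\|=O(\rho)$ for some type $(j,s)$. Then $0\le D_\theta^k\le N^{o(1)}$ on every hidden jump. On a hidden jump from a typical configuration,
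\[
D_\theta^k\ge N^{-o(1)}\ \text{ if its type is }(j,s),\qquad D_\theta^k\le N^{-80+o(1)}\ \text{ otherwise.}
\]
\end{lem}
\begin{proof}
A jump of type $(l,s')$ adds $2s'A_{vl}$ to $u_v$. The derivative of $\sech^2$ is $-2\tanh\cdot\sech^2$, and its second derivative is bounded. So (A1) gives
\begin{equation}\label{eq:taylor}
\Delta_v=4s'A_{vl}\,\tau_v(x)S_v(x)+O(\alpha^2).
\end{equation}
As $\sqrt n\alpha^2=o(\rho)$, $|g_v|\le1$, and $\|\theta_l\|\le2$, Cauchy--Schwarz yields
\[
B_\theta=\frac{ss'}m\sum_vg_v(x)\theta_{j,v}\theta_{l,v}+O(\rho).
\]
In particular $D_\theta=O(1)$ on every hidden jump. If $x$ is typical, then $B_\theta=ss'1_{j=l}\,\bar w+O(\rho)$ by (T3). Hence $D_\theta=\bar w^2+O(\rho)\ge\gamma_0^2/2$ on type $(j,s)$, and $D_\theta=O(\rho)$ on every other type, including $(j,-s)$. Now use \eqref{eq:k} and the fact that $k$ is even.
\end{proof}

\subsection{Finding the Hidden Spins}

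Let $\mathcal P$ be the space of jump polynomials of degree at most $4k$. Its dimension is at most $(3m+1)^{4k}\le n^k$. Write $|p|$ for the Euclidean norm of the coefficients of $p\in\mathcal P$. All the variables lie in $[-1,1]$, so $p^2\le n^k|p|^2$ pointwise.

Set $\eta=N^{-30}$ and $q=\lceil40\Lambda/\log n\rceil$, and let $\mathcal G=\eta\mathbb Z\cap[-2\alpha,2\alpha]$. For $v\in V$ and $z\in\mathcal G$, write $R_z=R_z(S_v(x),\tau_v(x'))$ and $\omega=(m^8w_v(x))^q$. The weight $\omega$ serves to exclude the second root in Fact~\ref{fact:residual}. Since $w_v\le\min\{1,u_v^2\}$ and $m^8\le n^{2/5}$,
\begin{equation}\label{eq:omega}
\omega\le N^{17}\ \text{ always},\qquad \omega\le n^{-q/2}\le N^{-20}\ \text{ if }|u_v(x)|\le4\alpha.
\end{equation}
Define two quadratic forms on $\mathcal P$:
\[
Q_0(p)=\int p^2\omega\,d\kappa,\qquad Q_1(p)=\int p^2\big(1+\eta^{-2}R_z^2\big)\,d\kappa+n^{-4k}|p|^2.
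\]
By Lemma~\ref{lem:jump}, we can estimate their matrices with negligible error. Because $|p|^2\le n^{4k}Q_1(p)$, the estimated forms $\widehat Q_0,\widehat Q_1$ differ from the true ones by a negligible multiple of $Q_1$. In particular $\widehat Q_1$ is positive definite.

For each pair $(v,z)$, the algorithm maximizes $\widehat Q_0(p)/\widehat Q_1(p)$ by a generalized eigenvalue computation. It \emph{accepts} the pair if the maximum is at least $N^{-13}$. The maximizer $p$ then satisfies
\begin{equation}\label{eq:accept}
Q_1(p)\le2N^{13}Q_0(p),
\end{equation}
and defines a probability measure $d\pi=p^2\omega\,d\kappa/Q_0(p)$ on hidden jumps.

\begin{lem}[Completeness]\label{lem:complete}
There is $v\in V$ with the following property. For every type $(j,s)$ and every $z\in\mathcal G$ with $|z-2sA_{vj}|\le\eta$, the pair $(v,z)$ is accepted.
\end{lem}
\begin{proof}
By (T2) and averaging, some $v$ is responsive at $X(t)$ for at least half of the integers $0\le t<T$. Consider $p=D_{s\theta_j}^k$, which has $|p|\le n^{2k}$.

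We bound $Q_1(p)$ using Lemma~\ref{lem:detector}. Jumps of type $(j,s)$ have total mass at most $1$, and $|R_z|\le15\eta$ on them. They contribute at most $N^{o(1)}$. The other jumps from typical configurations contribute at most $nN^{-160+60+o(1)}$. Jumps from atypical configurations contribute a negligible amount. So $Q_1(p)\le N^{o(1)}$.

For $Q_0(p)$, let $y_t$ be $X(t)$ with spin $j$ set to $-s$. This configuration is typical. If $v$ is responsive at $X(t)$, then $w_v(y_t)\ge m^{-8}-O(\alpha)\ge m^{-8}/2$, so $\omega\ge2^{-q}=N^{-o(1)}$ at $y_t$. Lemma~\ref{lem:detector}, \eqref{eq:rates}, and \eqref{eq:spread} give $Q_0(p)\ge N^{-12-o(1)}$. The estimated ratio therefore exceeds $N^{-13}$.
\end{proof}

\begin{lem}[Soundness]\label{lem:sound}
If $(v,z)$ is accepted, then exactly one type $(j,s)$ has $|z-2sA_{vj}|<n^{-4}$. With $\pi$-probability at least $1-N^{-6}$, a jump has this type and starts in $\cT_1$.
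\end{lem}
\begin{proof}
By (A2) there is at most one such type. We bound the mass of three sets of jumps.

First, \eqref{eq:accept} gives $|p|^2\le n^{O(k)}Q_0(p)$. Hence $d\pi/d\kappa\le n^{O(k)}$, and the jumps with $x\notin\cT_1$ have negligible $\pi$-mass.

Second, by \eqref{eq:omega} and \eqref{eq:accept}, the jumps with $|u_v(x)|\le4\alpha$ have $\pi$-mass at most $N^{-20}Q_1(p)/Q_0(p)\le2N^{-7}$.

Third, consider a jump with $x\in\cT_1$ and $|u_v(x)|>4\alpha$ whose increment $\delta=u_v(x')-u_v(x)$ satisfies $|z-\delta|\ge n^{-4}$. Then $|2u_v(x)+\delta-z|\ge4\alpha\ge1/n$. Fact~\ref{fact:residual} and \eqref{eq:rates} give $|R_z|\ge N^{-9}$. Such jumps have $\pi$-mass at most
\[
N^{17}\cdot N^{18}\eta^2\,Q_1(p)/Q_0(p)\le2N^{-12}.
\]
The remaining jumps have mass at least $1-N^{-6}$. They start in $\cT_1$ and satisfy $|z-\delta|<n^{-4}$.
\end{proof}

\begin{lem}\label{lem:signature}
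From an accepted pair with associated type $(j,s)$, one can compute $\widehat\theta$ with $\|\widehat\theta-s\theta_j\|=O(\rho)$.
\end{lem}
\begin{proof}
For $i\in V$, let $Y_i=\int\tau_i(x')\Delta_i\,d\pi$ and $W_i=\int w_i(x)\,d\pi$. By Lemma~\ref{lem:jump} and the bound $|p|^2\le n^{O(k)}Q_0(p)$, we have estimates $\widehat Y_i,\widehat W_i$ with negligible error. Lemma~\ref{lem:sound}, \eqref{eq:taylor}, and $\tau_i(x')=\tau_i(x)+O(\alpha)$ give
\[
Y_i=4sA_{ij}W_i+O(\alpha^2).
\]
Set $\widehat\theta_i=\sqrt n\,\widehat Y_i/(4\beta\widehat W_i)$ if $\widehat W_i\ge m^{-8}/4$, and $\widehat\theta_i=0$ otherwise. In the first case, the error in coordinate $i$ is $O(\sqrt n\alpha^2m^8)=O(n^{-1/10}\log^2n)=O(\rho)$.

In the second case $W_i<m^{-8}/3$, so $i$ is unresponsive at $x$ with $\pi$-probability more than $2/3$. By (T2) and Lemma~\ref{lem:sound}, the expected number of unresponsive spins is at most $\sqrt m+1$. The second case thus occurs for at most $2\sqrt m$ coordinates. By (A1) and \eqref{eq:range}, these contribute $O(m^{-1/2}\log^2n)=O(\rho^2)$ to the squared norm.
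\end{proof}

By (A3), the vectors $\pm\theta_j$ are at pairwise distance at least $1$. Each computed vector is within $O(\rho)$ of one of them, and by Lemma~\ref{lem:complete} all of them occur. The algorithm scans the computed vectors and keeps one whenever it is at distance more than $1/2$ from all previously kept vectors and their negatives. This leaves exactly one vector for each hidden spin. Renaming the hidden spins and reversing their signs preserves the data and all our hypotheses. We may therefore assume that the kept vectors are $(\widehat\theta_j)_{j\in H}$, with $\|\widehat\theta_j-\theta_j\|=O(\rho)$.

\subsection{Recovering the Couplings}

We now have an operator that flips any chosen spin $i$ to a chosen value $s$. For $e\in\{1,2,3\}$, let
\[
K_{i,s}^{(e)}=J_P\ \text{ with }P=D_{s\widehat\theta_i}^{ek}\quad(i\in H),\qquad K_{i,s}^{(e)}=\tfrac12(I-sZ_i)F_i\quad(i\in V).
\]
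Each has cost $O(k)$. Define the \emph{gain} of a flip of $i$ to $s$ to be $D_{s\widehat\theta_i}^k$ if $i$ is hidden, and $1$ if $i$ is visible. The entry of $K_{i,s}^{(e)}$ at such a flip is its rate times the $e$th power of its gain.

\begin{proposition}\label{prop:couplings}
For any distinct $i,j\in[n]$, one can compute $A_{ij}$ to within $N^{-13}$.
\end{proposition}
\begin{proof}
For $x$ with $x_i=x_j=-1$, write $S=S_i(x)$, $S'=S_i(x^j)$, and $\tau'=\tau_i(x^j)$. Flipping $j$ adds $\delta=2A_{ij}$ to $u_i$. For $a\in\{1,2,3\}$ and $b\in\{2,\dots,6\}$, consider the walk from $x$ that flips $i$ exactly $2a$ times, then flips $j$, and then flips $i$ exactly $b$ times. The product of its rates is
\begin{equation}\label{eq:walk}
\Big(\frac S4\Big)^ac_j(x)\Big(\frac{1+\tau'}2\Big)^{\lceil b/2\rceil}\Big(\frac{1-\tau'}2\Big)^{\lfloor b/2\rfloor}.
\end{equation}

\emph{Equalizing the gains.} All these walks use the same five directed edges of the cube, each between one and three times. Let $W_{a,b}$ be the product, from left to right, of the operators $K$ for the steps of the walk. If an edge is used $r$ times, take $e=4-r$ at its first use and $e=1$ afterwards. Then the walk contributes \eqref{eq:walk} times $\Gamma(x)$ to $W_{a,b}\one(x)$, where $\Gamma(x)$ is the product of the cubes of the five gains. The factor $\Gamma(x)$ does not depend on $(a,b)$. By Lemma~\ref{lem:detector}, $N^{-o(1)}\le\Gamma\le N^{o(1)}$ on $\cT_2$.

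For any $x\in\cT_2$, the value $W_{a,b}\one(x)$ is a sum over at most $n^{13}$ walks. Each walk other than the intended one makes a step of the wrong type at some hidden operator. This includes every contributing walk when $(x_i,x_j)\ne(-1,-1)$. Before the first wrong step only $i$ and $j$ have moved, so that step starts at a typical configuration. By Lemma~\ref{lem:detector}, the walk has weight at most $N^{-80+o(1)}$. Starting points outside $\cT_2$ contribute a negligible amount to $\nu(W_{a,b}\one)$.

Define the measure
\[
\lambda(x)=\nu(x)\,\Gamma(x)\,SS'c_j(x)\cdot1\{x\in\cT_2,\ x_i=x_j=-1\}.
\]
After division by $SS'c_j$, the expressions \eqref{eq:walk} form a basis of the polynomials of degree at most $2$ in $S$ and at most $4$ in $\tau'$. The polynomial $R_z(S,\tau')^2$ lies in this space, with bounded coefficients for $|z|\le1$. We can therefore estimate
\[
E(z)=\int R_z(S,\tau')^2\,d\lambda
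\]
to within $N^{-66}$ for all $z\in\mathcal G$. Let $\widehat z$ minimize the estimate, and output $\widehat A_{ij}=\widehat z/2$.

\emph{Accuracy.} By Fact~\ref{fact:residual}, $E(z)\le N^{o(1)}(z-\delta)^2$. Some grid point lies within $\eta$ of $\delta$, so $E(\widehat z)\le N^{-59}$.

For a lower bound on $E(z)$, choose $l\notin\{i,j\}$ such that exactly one of $i,l$ is visible. By (A2), $|A_{il}|\ge n^{-4}/2$. From $X(t)$, form two configurations by setting $x_i=x_j=-1$ and $x_l=\pm1$. Both lie in $\cT_2$, because $X(t)\in\cT_5$. Their values of $2u_i$ differ by at least $2n^{-4}$. So one of them, call it $y_t$, satisfies $|2u_i(y_t)+\delta-z|\ge n^{-4}$. At $y_t$, Fact~\ref{fact:residual} and \eqref{eq:rates} give
\[
R_z^2\ge N^{-16}(z-\delta)^2,\qquad \Gamma SS'c_j\ge N^{-6-o(1)}.
\]
By \eqref{eq:spread}, $E(z)\ge N^{-33}(z-\delta)^2$. Hence $|\widehat z-\delta|\le N^{-13}$.
\end{proof}

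\begin{proof}[Proof of Theorem~\ref{thm:general}]
On the event of Lemma~\ref{lem:good}, compute the vectors $\widehat\theta_j$ and apply Proposition~\ref{prop:couplings} to every pair. There are $O(mN^{30})$ eigenvalue problems, each of dimension at most $n^k$, and $O(n^2)$ searches over $\mathcal G$. Each operator expands into $n^{O(k)}$ words. The total time is $n^{O(k)}$.
\end{proof}

\section{Learning the Sherrington--Kirkpatrick Model at Every Temperature}\label{sec:sk}

We can now state the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all fixed $\beta>0$ and $\bar h\ge0$, some $\gamma=\gamma(\beta,\bar h)>0$, and all large $n$. Let $\varepsilon\in(0,1)$ and $\log^8(n/\varepsilon)\le m\le n^{1/20}$. There is an algorithm with trajectory length and running time at most
\[
(n/\varepsilon)^{C\log n/\log m}
\]
that has the following guarantee for every Gaussian model, and in particular for the SK model. With probability $1-O(1/n)$ over $A$, given the $m$ visible spins along a stationary trajectory, it outputs $\widehat A$ with
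\[
\dist(\widehat A,A)\le\varepsilon/n^2
\]
with probability at least $1-e^{-\gamma\log^2(n/\varepsilon)}$. If $\bm h=0$, then $\mu_{\widehat A,0}$ is within total variation distance $\varepsilon$ of $\mu_{A,0}$, after a signed permutation of the hidden spins.
\end{thm}

Let $\mathbb P$ be the joint law of $A$ and a sample $X\sim\mu$. For $I\subseteq[n]$, let $\mathbb P_I$ give $A$ the same law but draw $X$ as follows. The spins in $I$ are independent and uniform, and the other spins follow the Ising model with $I$ deleted. Under $\mathbb P_I$, the rows of $A$ indexed by $I$ are independent of $X$ and of the remaining entries.

\begin{lem}\label{lem:cavity}
For every event $\mathcal E$, we have $\mathbb P(\mathcal E)\le e^{(\beta^2+\bar h)|I|}\,\mathbb P_I(\mathcal E)^{1/2}$.
\end{lem}
\begin{proof}
Let $U(x)$ be the sum of the terms of $\frac12x^TAx+\bm h^Tx$ that involve a spin of $I$. Then
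\[
\frac{d\mathbb P}{d\mathbb P_I}=\frac{e^{U(X)}}{\mathbb E_I[e^{U(X)}\mid A]}\le e^{U(X)},
\]
by Jensen's inequality and $\mathbb E_I[U(X)\mid A]=0$. Under $\mathbb P_I$ and given $X$, the variable $U(X)$ is Gaussian, with mean at most $\bar h|I|$ and variance at most $\beta^2|I|$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proposition}\label{prop:typical}
There are $\gamma_0,\gamma_1>0$, depending only on $\beta$ and $\bar h$, such that with probability $1-O(1/n)$ a Gaussian model satisfies Assumption~\ref{ass:couplings} and $\mu(\cT_0^c)\le e^{-\gamma_1\Lambda^2}$.
\end{proposition}
\begin{proof}
Condition (A1) follows from the Gaussian tail bound. Each difference in (A2) has density $O(\sqrt n)$, so (A2) fails with probability $O(mn^2\cdot n^{-7/2})=O(1/n)$. For fixed weights $b_v\in[-1,1]$, Bernstein's inequality \cite[Theorem 2.8.2]{Ver18} gives
\begin{equation}\label{eq:bernstein}
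\Pr\Big(\Big|\frac1m\sum_vb_v(\theta_{j,v}\theta_{l,v}-1_{j=l})\Big|>\frac\rho4\Big)\le2e^{-\Omega(\rho^2m)}\le e^{-\Omega(\Lambda^2)}.
\end{equation}
Taking $b_v=1$ proves (A3).

By Markov's inequality, it remains to show that the event that (A1) holds and $X$ is atypical has $\mathbb P$-probability $e^{-\Omega(\Lambda^2)}$. Union bounds over $n^2$ events preserve this form. We use that $\tanh$, $\tanh\cdot\sech^2$, and $w=\tanh^2\cdot\sech^2$ are bounded and Lipschitz.

\emph{Condition (T1).} Under $\mathbb P_{\{i\}}$, the field $u_i(X)$ is Gaussian with mean $h_i$ and variance at most $\beta^2$. Apply Lemma~\ref{lem:cavity}.

\emph{Condition (T2).} For $v\in V$, let $\tilde u_v=h_v+\sum_{j\in H}A_{vj}X_j$. Under (A1), $|u_v-\tilde u_v|\le m\alpha=o(m^{-8})$. For $I\subseteq V$, the variables $(\tilde u_v)_{v\in I}$ are independent Gaussians under $\mathbb P_I$, with bounded means and variances in $[\beta^2/2,\beta^2]$.

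If $v$ is unresponsive, then $w(\tilde u_v)<2m^{-8}$. This forces $|\tilde u_v|\le2m^{-4}$ or $|\tilde u_v|\ge3\log m$, which has $\mathbb P_I$-probability $O(m^{-4})$. Apply Lemma~\ref{lem:cavity} to each $I\subseteq V$ of size $r=\lceil\sqrt m\rceil$. The probability that some $r$ spins are unresponsive is at most
\[
m^re^{O(r)}m^{-2r}\le e^{-\sqrt m}\le e^{-\Lambda^2}.
\]
Next take $I=V$. Let $\zeta$ bound $\mathbb P_V(w(\tilde u_v)<4\gamma_0)$ for all $v$; we can make $\zeta$ arbitrarily small by decreasing $\gamma_0$. The $\mathbb P$-probability that at least half of the $v$ have $w(\tilde u_v)<4\gamma_0$ is at most $e^{O(m)}\zeta^{m/4}$. This is at most $e^{-m}$ for small $\gamma_0$. Outside that event, $\bar w\ge2\gamma_0-o(1)$.

\emph{Condition (T3).} Take $I=\{j,l\}$. Let $b_v$ be $g_v(X)$ computed with the terms $A_{vi}X_i$, $i\in I$, removed from $u_v$. Under $\mathbb P_I$, these weights are independent of $\theta_j$ and $\theta_l$, so \eqref{eq:bernstein} applies. Under (A1), replacing $b_v$ by $g_v(X)$ changes the average by $O(\alpha\log^2n)=o(\rho)$. By Lemma~\ref{lem:cavity}, outside an event of probability $e^{-\Omega(\Lambda^2)}$,
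\[
\Big|\frac1m\sum_vg_v(X)(\theta_{j,v}\theta_{l,v}-1_{j=l})\Big|\le\frac\rho2.
\]
It remains to bound
\[
\frac1m\sum_vg_v-\bar w=\frac1m\sum_v(X_v-\tau_v)\tau_vS_v.
\]
Condition on $X_H$ and on a matrix $A$ satisfying (A1). The law of $X_V$ has density at most $e^{m^2\alpha}\le2$ with respect to the product measure with means $\tanh\tilde u_v$. Replacing $u_v$ by $\tilde u_v$ changes the last display by $o(\rho)$. By Hoeffding's inequality, the display exceeds $\rho/2$ in size with probability $e^{-\Omega(\rho^2m)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:typical}, Theorem~\ref{thm:general}, and \eqref{eq:k}, noting that $N^{-13}\le\varepsilon/n^2$. If $\bm h=0$, the two energies differ by at most $\varepsilon/2$ everywhere after the signed permutation. The ratio of the two measures is then at least $e^{-\varepsilon}$, which gives the total variation bound.
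\end{proof}

\begin{remark}[Larger visible sets]\label{rem:many}
If more than $n^{1/20}$ spins are visible, run the algorithm on $\lfloor n^{1/20}\rfloor$ of them and treat the rest as hidden. The labels of the rest can then be restored, since Lemma~\ref{lem:words} allows any visible set. For $J=K^{(1)}_{j,+1}$, Lemma~\ref{lem:detector}, \eqref{eq:rates}, and \eqref{eq:spread} give $\nu(J\one)\ge N^{-13}$. For a visible spin $v$, the ratio $\nu((JZ_v-Z_vJ)\one)/\nu(J\one)$ is therefore $\pm2+o(1)$ if $v$ is the recovered spin $j$, and $o(1)$ otherwise. Its sign gives the sign convention.
\end{remark}

\begin{remark}[Other initial states]
The guarantee extends to any initial law with density at most $e^{o(\log^2n)}$ with respect to $\mu$, because the failure probability grows by at most that factor. For the SK model with $\beta<1/2$, Wang \cite{Wan26} shows that with high probability over $A$, the dynamics come within total variation distance $\delta$ of $\mu$ from any state in $O_\beta(n\log(n/\delta))$ single-site updates. In that range, the algorithm succeeds with high probability from any initial state after a burn-in period.
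\end{remark}

\section{Optimality of the Exponent}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor over the class of Gaussian models. In the bipartite model, a trajectory of moderate length depends on a small group of hidden spins essentially only through the low moments of their signatures. There are too few such moments to determine the signatures.

\begin{thm}\label{thm:lower}
Consider the bipartite model with fixed $\beta>0$ and $\log^8n\le m\le n^{1/20}$. Suppose an estimator $\widehat A$ sees the visible spins along a stationary trajectory of length $T\le n^{\log n/(160\log m)}$. Then $\dist(\widehat A,A)\le1/n$ with probability $o(1)$ over $A$ and the trajectory.
\end{thm}

Fix $G\subseteq H$ of size $s=\lfloor n^{1/5}\rfloor$, and write $a_j=(A_{vj})_{v\in V}$ and $a=(a_j)_{j\in G}$. We condition on all other couplings and reveal them. We also reveal the paths and clock rings of all spins outside $G$, which we call the \emph{data}. Let $r$ be the largest integer with $(m+1)^r\le s$. Then $3\le r\le(\log n)/5$ and $r\ge\log n/(8\log m)$, so $T\le n^{r/20}$.

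Let $M(a)$ list the power sums $\sum_{j\in G}a_j^{\bm e}$, over multi-indices $\bm e$ of even degree between $2$ and $r$. There are at most $s$ of them, and they lie in $[-1,1]$ when $\|a\|_\infty\le\alpha$.

\begin{lem}\label{lem:moments}
Suppose $\|a\|_\infty,\|a'\|_\infty\le\alpha$ and $\|M(a)-M(a')\|_\infty\le n^{-5r}$. Then the two laws of the data are at total variation distance $o(1)$, uniformly in the other couplings.
\end{lem}
\begin{proof}
The initial law outside $G$ depends on $a$ through the factor $\prod_{j\in G}\cosh(a_j^Tx_V)=1+o(1)$. So the two initial laws are $o(1)$ apart. Condition on the clocks outside $G$. With probability $1-O(Te^{-m}+e^{-m})=1-o(1)$, each interval $[i,i+1]$ meeting $[0,T]$ contains at most $10m$ visible rings. The spins of $H\setminus G$ follow the same update rule in both models. It therefore suffices to show that at each visible ring, for any past data, the two conditional probabilities of the outcome $+1$ differ by $O(n^{-r/7})$. These differences sum to $O(mn^{r/20-r/7})=o(1)$.

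\emph{The conditional law of $G$.} Given the visible path, define the \emph{driven law} of the spins $j\in G$ as follows. They are independent, and each is drawn with mean $\tanh(a_j^Tx_V)$ at the start and at every ring of its own clock. By Bayes' rule, their conditional law given the past data is the driven law reweighted by one factor
\begin{equation}\label{eq:factor}
\frac{1+y\tanh(u^0+\xi)}{1+y\tanh u^0}
\end{equation}
for each past ring of a visible spin $v$. Here $y$ is the outcome, $u^0$ is the known part of the field, and $\xi=\sum_{j\in G}A_{vj}x_j$ at that time. For small complex $\xi$, the factor is $\exp(O(|\xi|))$, uniformly in real $u^0$. The probability we want is the conditional mean of $(1+\tanh(u^0+\xi))/2$ at the current ring.

\emph{Forgetting the past.} On a window of length $\lceil\log n\rceil$, the factors \eqref{eq:factor} multiply to $1+o(1)$, since $ms\alpha\log n=o(1)$. Each driven spin ends the window with bias at most $1/n+m\alpha$, whatever its starting value. So every entry of the weighted transition matrix of the window is $(1+o(1))2^{-s}$. A positive matrix whose entries are within a factor $2$ of each other has an image of diameter at most $\log4$ in Hilbert's projective metric, and contracts that metric by a factor $1/3$ \cite{Bir57}. Hence we may restart the driven law at time $t_0=\lceil\log n\rceil^3$ before the current ring and drop all earlier factors. This changes the conditional probability by at most $n^{-r}$. Call the resulting probability $\Psi(a)$. For rings before time $t_0$ we change nothing.

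\emph{Analyticity.} Let the entries of $a$ be complex, of modulus at most $n^{-1/3}$. Write the numerator and denominator of $\Psi$ as expectations over paths in which every draw is a fair coin. Each draw then carries a weight $\exp(O(mn^{-1/3}))$, and each factor \eqref{eq:factor} is $\exp(O(sn^{-1/3}))$. There are $O(mt_0)$ factors, and the number of draws is $s$ plus a Poisson variable of mean at most $st_0$. Since $mst_0n^{-1/3}=o(1)$, the total weight is within $o(1)$ of $1$ in $L^1$. Thus $\Psi$ is holomorphic on this polydisc, with $|\Psi|\le2$. By Cauchy's estimates, at a point with $\|a\|_\infty\le\alpha$ it differs from its Taylor polynomial of degree $r$ by at most $4(\alpha n^{1/3})^{r+1}\le n^{-r/7}$. The coefficients of that polynomial have size at most $n^r$.

\emph{Symmetry.} The function $\Psi$ is invariant under permuting the $a_j$ and under negating any one of them. Its Taylor polynomial is therefore a combination, with coefficients of size at most $n^r$, of at most $(rm+1)^r\le n^r$ sums
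\[
\sum_{j_1,\dots,j_b\text{ distinct}}a_{j_1}^{\bm e_1}\cdots a_{j_b}^{\bm e_b}.
\]
Here each $\bm e_i$ has positive even degree, and the total degree is at most $r$. By inclusion--exclusion over coincidences among the indices, each sum is a polynomial of degree at most $r$ in $M(a)$, with coefficients of total size at most $r!$. So the Taylor polynomial is an $n^{4r}$-Lipschitz function of $M(a)$ in the sup norm. Its values at $a$ and $a'$ differ by at most $n^{-r}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With probability $1-o(1)$, $\|a\|_\infty\le\alpha$. Partition this set according to the cube of side $n^{-5r}$ that contains $M(a)$. There are at most $(3n^{5r})^s$ nonempty cells; choose a representative of each. By Lemma~\ref{lem:moments}, generating the data from the representative of the cell of $a$ changes the success probability by $o(1)$.

A fixed output $\widehat A$ succeeds only if every $a_j$, $j\in G$, is within $1/n$ in each coordinate of one of at most $2n$ given vectors. The entries of $a$ are independent with density $O(\sqrt n)$, so this has probability at most $(2n)^s(C/\sqrt n)^{ms}$ for a constant $C$. Summing over the cells bounds the success probability by
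\[
o(1)+(3n^{5r})^s(2n)^s(C/\sqrt n)^{ms}.
\]
This is $o(1)$ because $r\le\log n=o(m)$.
\end{proof}

\section{Conclusions and Open Questions}

The equilibrium fluctuations of $n^c$ spins determine all the couplings of an SK model in polynomial time, at any fixed temperature. Several questions remain.

\begin{question}
Is trajectory length $n^{\Omega(\log n/\log m)}$ necessary for the fully connected SK model?
\end{question}
The proof of Theorem~\ref{thm:lower} uses that the spins of $G$ interact only with visible spins. Extending it seems to require bounds on high-order cumulants of the SK dynamics.

\begin{question}
Can the hidden couplings be learned at low temperature from a single trajectory with a uniformly random start?
\end{question}
Stationarity enters the algorithm only in Lemma~\ref{lem:good}. It would be enough to show that, after a burn-in period, such a trajectory is very unlikely to visit atypical configurations in polynomial time.

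\begin{question}
Do snapshots at constant time intervals suffice? Can the external fields be recovered as well?
\end{question}
Our estimates use time steps so short that the whole system rarely makes a jump. They tolerate bounded external fields but do not estimate them, since the identity in Fact~\ref{fact:residual} measures only increments of the local fields.

\end{document}
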